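\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}

\begin{document}

\title{The nonexpansive mutually polar retractions of $L^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moreau's decomposition of a Hilbert space and the decomposition $x=x^+-x^-$ of an $L^p$ space both write the identity as the sum of two nonexpansive retractions. We ask what other decompositions of this kind exist. In a strictly convex Banach space the two retractions must be metric projections onto closed convex cones, and in a Hilbert space one nonexpansive summand already forces Moreau's decomposition. The main result is a complete classification in $L^p$, for $1<p<\infty$ and $p\ne2$: up to a linear isometry, the two retractions act pointwise as Euclidean Moreau decompositions in fibres of dimension at most three. Ten cones occur. Three of them give the classical description of the linear bicontractive projections, and exactly one is three-dimensional. As a consequence, if the two ranges are opposite sets, then the decomposition is $x=x^+-x^-$ for a suitable lattice order.
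\end{abstract}

\section{Introduction}

There are two familiar ways of splitting a vector into complementary parts by nonlinear mappings. In a Hilbert space, Moreau's theorem \cite{Moreau} splits it into its projections onto a closed convex cone and onto the polar cone. In a Riesz space, it splits into a positive and a negative part. In each case the identity is the sum of two retractions. A.~B.~N\'emeth and S.~Z.~N\'emeth \cite{NN} call such retractions \emph{mutually polar}, and each of them \emph{polarizable}. They prove that a smooth generalized metric projection onto a closed convex subset of $\R^n$ is polarizable exactly when the subset is a cone. Kumar, Abu Baker and Botelho \cite{KAB}, who use the word \emph{bi-potent}, give necessary conditions for metric projections in normed spaces.

These results start from a mapping that is already known to be a nearest point mapping. However, Moreau's decomposition and the lattice decomposition of $L^p$ share a property that involves no minimization: both summands are nonexpansive. This leads to our question. \emph{Which mutually polar retractions are nonexpansive?} For linear mappings of $L^p$ the answer is a theorem of Byrne and Sullivan \cite{BS} and of Bernau and Lacey \cite{BL}: they are the mappings $(I\pm T)/2$, where $T$ is an isometric involution.

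We first show that, in a strictly convex space, nonexpansiveness produces both the cones and the nearest point property. Our main result, Theorem \ref{main}, then lists all the solutions in $L^p$ for $1<p<\infty$, $p\neq2$. Each is assembled from Euclidean Moreau decompositions along ten explicit cones. A linear solution couples at most two points of the measure space. A nonlinear one can couple three, in essentially one way, and never more.

The proof needs a description of the nonexpansive retracts of $L^p$. The linear case goes back to And\^o \cite{Ando}. Nonlinear retracts were studied by Bruck \cite{Bruck} and by Beauzamy and Maurey \cite{BM,Beauzamy}, and retracts assumed to be convex cones by Honda, Takahashi and Yao \cite{HTY}; see also \cite{CL}. Davis and Enflo \cite{DE} found the role of the half-spaces depending on two coordinates in $\ell_p$, and Enflo \cite{Enflo} considered subsets of $L^p$. Theorem \ref{retracts}(i) puts this circle of ideas in a coordinate-free form, in terms of pointwise medians. We use it as a tool and prove it in full. We begin with terminology, examples and the results valid in general spaces.

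\section{Terminology}

All spaces are real. A mapping $Q$ of a Banach space $X$ is \emph{nonexpansive} if $\|Qx-Qy\|\le\|x-y\|$ for all $x,y$. It is the \emph{metric projection} onto $\cC$ if $Qx$ is the unique nearest point to $x$ in $\cC$, for every $x$. The \emph{polar} of a convex cone $\cK\subseteq X$ is
\[\cK^\circ=\{f\in X^*:\lng f,x\rng\le0\ \text{for all }x\in\cK\}.\]
For $\cK\subseteq\R^k$ we regard $\cK^\circ$ as a subset of $\R^k$ by means of the dot product, and $\Pi_\cK$ always denotes the \emph{Euclidean} projection.

Fix $1<p<\infty$. If $X$ is smooth, $Jx\in X^*$ denotes the derivative of $\|\cdot\|^p/p$ at $x$. Thus $\lng Jx,x\rng=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$, and linear isometries preserve the numbers $\lng Jx,y\rng$.

Measure spaces $(\Omega,\mu)$ are $\sigma$-finite. Their subsets are measurable and are taken modulo null sets. For $X=L^p(\mu)$ we have $Jx=|x|^{p-1}\sgn x$; this is a bijection onto $X^*$, uniformly continuous on bounded sets. We write $X_E$ for the functions vanishing outside $E$. A \emph{transfer} is a linear isometry $V$ of $X_A$ onto $X_B$ which is a lattice isomorphism. It induces an isomorphism $\tau$ between the measure algebras of $A$ and $B$, with
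\[V(1_Ef)=1_{\tau E}Vf.\]
Every such isomorphism $\tau$ is induced by a transfer: put $V1_E=w^{1/p}1_{\tau E}$ for $\mu(E)<\infty$, where $w$ is the density of $\mu\circ\tau^{-1}$ with respect to $\mu$.

The \emph{median} $\med(a,b,c)$ of three real numbers is the middle one. It is nondecreasing in each variable and commutes with monotone functions. For functions it is taken pointwise. A set of functions is \emph{median} if it contains the median of any three of its elements.

\section{Nonexpansive pairs: definition and examples}

\begin{definition}
A \emph{retraction} is an idempotent mapping $X\to X$. Two retractions $P,R$ are \emph{mutually polar} if $P+R=I$, and each of them is then \emph{polarizable}. If both are nonexpansive, we call $(P,R)$ a \emph{nonexpansive pair}.
\end{definition}

As in \cite{NN}, we put $\cP=PX$ and $\cR=RX$. For mutually polar retractions we have $PR=(I-R)R=0$, and likewise $RP=0$. Hence $\cR=P^{-1}(0)$, $\cP=R^{-1}(0)$ and $P0=R0=0$.

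\begin{example}
In a Hilbert space, Moreau's theorem says that the metric projections onto a closed convex cone and onto its polar add up to $I$. They form a nonexpansive pair. So do $x\mapsto x^+$ and $x\mapsto-x^-$ in $L^p(\mu)$, and $(I\pm T)/2$ for a linear isometric involution $T$ of any Banach space.
\end{example}

\begin{example}\label{hex}
Give $\R^2$ the norm $\max\{|s|,|t|,|s+t|\}$. Let $f:\R\to\R$ be nondecreasing and $1$-Lipschitz, with $f(0)=0$. Then
\[P(s,t)=(s+f(t),0),\qquad R(s,t)=(-f(t),t)\]
are mutually polar retractions. An increment $(a,b)$ of the argument changes them by $(a+\theta b,0)$ and $(-\theta b,b)$, for some $\theta\in[0,1]$, so both are nonexpansive. In general $\cR$ is neither convex nor a cone.
\end{example}

\begin{definition}
The \emph{elementary cones} are $\cK_1=\{0\}$, $\cK_2=\R_+$ and $\cK_3=\R$ in $\R$; the cones
\begin{align*}
\cK_4&=\{s=t\ge0\},&\cK_5&=\{s=t\},&\cK_6&=\{s\le t\},\\
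\cK_7&=\{0\le s\le t\},&\cK_8&=\{|s|\le t\},&\cK_9&=\{s^+\le t\}
\end{align*}
in the $(s,t)$-plane; and
\[\cK_{10}=\{(s,t,u)\in\R^3:\ s^+\le t,\ s^-\le u\}.\]
We write $k_j$ for the dimension of the ambient space of $\cK_j$.
\end{definition}

Up to a signed permutation of the coordinates, every cone generated by a subset of $\{-1,0,1\}^2$ is one of $\cK_4,\dots,\cK_9$ or a product of two of $\cK_1,\cK_2,\cK_3$. The identity
\begin{equation}\label{gen}
(s,t,u)=s^+(e_1+e_2)+s^-(-e_1+e_3)+(t-s^+)e_2+(u-s^-)e_3
\end{equation}
displays the four extreme rays of $\cK_{10}$. A pointed cone in $\R^3$ which is a direct sum of cones of lower dimension has at most three extreme rays, so $\cK_{10}$ is not such a sum. The polar of $\cK_{10}$ is its image under $(s,t,u)\mapsto(s,-t,-u)$.

\begin{proposition}\label{models}
For each $j$, the mapping $T=\Pi_{\cK_j}-\Pi_{\cK_j^\circ}$ is nonexpansive and norm preserving on $\ell_p^{k_j}$. Hence $(\Pi_{\cK_j},\Pi_{\cK_j^\circ})$ is a nonexpansive pair in $\ell_p^{k_j}$.
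\end{proposition}

\begin{proof}
The space is covered by the finitely many polyhedral cones $F+(\cK_j^\circ\cap F^\perp)$, where $F$ is a face of $\cK_j$. On such a cone $T$ is the orthogonal reflection in the span of $F$. For $j\le9$ this span is a coordinate subspace or a diagonal of the plane. For $j=10$ the nontrivial spans are the lines through the four generators in \eqref{gen} and the planes $t=0$, $u=0$, $t=s$, $u=-s$. In every case the reflection is a signed permutation. Thus $T$ preserves the $\ell_p$ norm, and every segment splits into finitely many segments on which $T$ is isometric. So $T$ is nonexpansive, and the two projections are $(I\pm T)/2$.
\end{proof}

\section{Properties of nonexpansive polarizable retractions}

In the next theorem only one of the retractions is nonexpansive, and nothing is assumed about the ranges. Example \ref{hex} shows that strict convexity cannot be omitted.

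\begin{theorem}\label{general}
Let $P,R$ be mutually polar retractions of a strictly convex Banach space $X$, with $P$ nonexpansive. Then:
\begin{enumerate}[(i)]
\item $P(Rx+tPx)=tPx$ for all $x\in X$ and $t\ge0$, and $\cP$ is a closed convex cone;
\item $R$ is the metric projection onto $\cR$;
\item if $X$ is also smooth, then $\lng JPx,Rx\rng=0$ for all $x$, and
\[\cR=\{y\in X:\lng Jc,y\rng\le0\ \text{for all }c\in\cP\}.\]
In particular, $P$ is then determined by its range.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $0\le t\le1$ and $z=P(Rx+tPx)$. Since $PRx=0$, we have $\|z\|\le t\|Px\|$ and $\|Px-z\|\le(1-t)\|Px\|$. Strict convexity gives $z=tPx$.

For $t>1$, the contraction principle gives $y$ with $y=x+(1-1/t)Py$, that is, $x=Ry+t^{-1}Py$. By the first case $Px=t^{-1}Py$, whence $Rx=Ry$. Therefore $y=Rx+tPx$ and $Py=tPx$, as required. In particular $\cP$ is a cone. It is closed and convex, being the fixed point set of a nonexpansive mapping of a strictly convex space.

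(ii) For $d\in\cR$ we have
\begin{equation}\label{dist}
\|x-Rx\|=\|Px-Pd\|\le\|x-d\|.
\end{equation}
Suppose equality holds. By (i), $P(x+Px)=2Px$, so $2\|Px\|\le\|Px+(x-d)\|$. Strict convexity gives $x-d=Px$, that is, $d=Rx$.

(iii) Let $c\in\cP$, $d\in\cR$ and $s>0$. Applying \eqref{dist} to $c/s\in\cP$ gives $\|c\|\le\|c-sd\|$. Letting $s\to0$, we get $\lng Jc,d\rng\le0$. By (i) and $P0=0$ we also have $\|Px\|\le\|Px+sRx\|$, so $\lng JPx,Rx\rng\ge0$. Hence $\lng JPx,Rx\rng=0$. Finally, if $\lng Jc,y\rng\le0$ for all $c\in\cP$, then $\|Py\|^p=\lng JPy,y\rng\le0$, so $y\in\cR$.
\end{proof}

The following consequence strengthens Corollary 1 of \cite{NN}, where $P$ is assumed to be the metric projection onto a closed convex set. Closely related characterizations of Hilbert space projections are due to Zarantonello \cite{Z}.

\begin{corollary}\label{hilbert}
A nonexpansive retraction $P$ of a Hilbert space is polarizable if and only if it is the metric projection onto a closed convex cone.
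\end{corollary}

\begin{proof}
If $P$ is polarizable, then $I-P$ is the metric projection onto $\cP^\circ$ by Theorem \ref{general}. Both implications now follow from Moreau's theorem.
\end{proof}

\begin{proposition}\label{pair}
Let $(P,R)$ be a nonexpansive pair in $L^p(\mu)$. Then $\cP^\circ=J\cR$ and $\cR^\circ=J\cP$. Moreover, for $c\in\cP$ and $d\in\cR$,
\[\lng Jc,d\rng=0\iff P(c+d)=c\iff\lng Jd,c\rng=0.\]
\end{proposition}

\begin{proof}
Theorem \ref{general} applies to both retractions. It shows that $P$ is the metric projection onto $\cP$, that $J\cR\subseteq\cP^\circ$, and that the middle condition implies the other two.

Suppose that $Jy\in\cP^\circ$, $c\in\cP$ and $\lng Jy,c\rng=0$. For $w\in\cP$,
\[\|y\|^p\le\lng Jy,c+y-w\rng\le\|y\|^{p-1}\|c+y-w\|.\]
Hence $P(c+y)=c$. Taking $c=0$ and using the surjectivity of $J$, we obtain $\cP^\circ\subseteq J\cR$. Taking $y=d$, we see that the last condition implies the middle one. The rest follows by symmetry.
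\end{proof}

\section{The nonexpansive retractions of $L^p$}

From now on $X=L^p(\mu)$, with $1<p<\infty$ and $p\ne2$. The first lemma is the interpolation argument of Baker and Pixley \cite{BP}.

\begin{lemma}\label{bp}
Let $N\subseteq L^q(\mu)$, $1<q<\infty$, be closed and median, let $f\in L^q(\mu)$, and let $\Omega_1,\dots,\Omega_n$, $n\ge2$, be a partition of $\Omega$. For $e\subseteq\{1,\dots,n\}$ put $\Omega_e=\bigcup_{i\in e}\Omega_i$. If
\[\inf_{g\in N}\|(f-g)1_{\Omega_e}\|=0\]
whenever $|e|=2$, then $f\in N$.
\end{lemma}

\begin{proof}
Let $|e|\ge3$, and let $e(1),e(2),e(3)$ be three different sets obtained by deleting one element from $e$. Each point of $\Omega_e$ lies in at least two of the sets $\Omega_{e(l)}$, and a median lies between any two of its arguments. Hence
\[|f-\med(g_1,g_2,g_3)|1_{\Omega_e}\le\sum_{l=1}^3|f-g_l|1_{\Omega_{e(l)}}.\]
By induction on $|e|$, the infimum vanishes for $e=\{1,\dots,n\}$.
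\end{proof}

Call $F:\R^m\to\R$ a \emph{mean} if it is nondecreasing in each variable and $F(\alpha\xi+\beta\mathbf 1)=\alpha F(\xi)+\beta$ for all $\alpha,\beta\in\R$. A mean vanishes at $0$ and is $1$-Lipschitz for the maximum norm. The coordinate functions and the median are means. So is, for a probability vector $\lambda$, the minimizer $M_\lambda(\xi)$ of
\[t\mapsto\sum_i\lambda_i|t-\xi_i|^p.\]
We write $M$ for $M_{(1/3,1/3,1/3)}$. A set of functions is \emph{$F$-stable} if it is closed under the pointwise application of $F$.

\begin{lemma}\label{means}
If a closed convex set $\cC\subseteq X$ is median or $M$-stable, then it is stable under every mean.
\end{lemma}

\begin{proof}
\emph{Median subsets of $\R^n$.} A half-space whose defining inequality involves at most two coordinates is stable under every mean $F$, since $\alpha\xi\le\gamma\mathbf 1-\beta\eta$ implies $\alpha F(\xi)\le\gamma-\beta F(\eta)$. Thus, for $n\le2$, every closed convex set is $F$-stable. For larger $n$, it follows that $F(c_1,\dots,c_m)$ agrees on any two coordinates with a convex combination of $c_1,\dots,c_m$. Lemma \ref{bp} finishes this case.

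\emph{$M$-stable subsets of $\R^n$.} It suffices to show that they are median. Take a counterexample $\cC$ with $n$ minimal; then $n\ge3$. Intersecting with a large cube, we may assume that $\cC$ is compact. Translations, and multiplications of the coordinates by nonzero numbers, commute with means. So we may assume that $0\notin\cC$ is the median of three points of $\cC$. By minimality, the image of $\cC$ under deletion of the $i$th coordinate contains $0$. Hence $\cC$ contains a nonzero multiple of each $e_i$, and after rescaling $e_1,\dots,e_n\in\cC$. Now
\begin{equation}\label{third}
M(e_1,e_2,e_3)=\theta(e_1+e_2+e_3),\qquad \theta=\frac1{1+2^{1/(p-1)}}\ne\frac13.
\end{equation}
Therefore $\cC$ has interior points. Such a closed convex set is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique \cite[Theorem 18.8]{Rock}.

Let $H$ be one of these half-spaces, supporting at $z$. It is the closure of the increasing union of the sets $z+t(\cC-z)$, $t>0$, so it is $M$-stable. Then $\partial H=H\cap(2z-H)$ is $M$-stable too. If its equation involved $l\ge3$ coordinates, we could bring it to the form $\xi_1+\dots+\xi_l=1$, contradicting \eqref{third}. So each $H$ is median, and hence so is $\cC$, a contradiction.

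\emph{The general case.} Let $\cC$ be $G$-stable, where $G=\med$ or $G=M$. Fix $c_1,\dots,c_m\in\cC$, and let $\mathcal F$ be the set of means $F$ on $\R^m$ with $F(c_1,\dots,c_m)\in\cC$. This set is convex and $G$-stable, and it contains the coordinate functions. By the Arzel\`a--Ascoli theorem and dominated convergence, it is compact for locally uniform convergence.

Let $(\xi^i)$ be a dense sequence in $\R^m$ and let $F_0$ be any mean on $\R^m$. The set $\{(F(\xi^1),\dots,F(\xi^n)):F\in\mathcal F\}$ is compact, convex and $G$-stable, hence $F_0$-stable. Applying $F_0$ to the images of the $m$ coordinate functions, we obtain $F_n\in\mathcal F$ which agrees with $F_0$ at $\xi^1,\dots,\xi^n$. Then $F_n\to F_0$, so $F_0\in\mathcal F$.
\end{proof}

The next proof combines the minimal points of \cite{BM}, the variational inequality of \cite{Bruck} and the asymptotic centre argument of Reich \cite{Reich}.

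\begin{theorem}\label{retracts}
Let $\cC\subseteq X$ be nonempty.
\begin{enumerate}[(i)]
\item $\cC$ is the range of a nonexpansive retraction if and only if it is closed, convex and median.
\item $\cC$ is the range of a nonexpansive polarizable retraction if and only if it is a closed convex median cone. This retraction is unique.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{The necessity:} Let $Q$ be a nonexpansive retraction onto $\cC$. Then $\cC$ is closed and convex. For $c_1,c_2,c_3\in\cC$, the function $z=M(c_1,c_2,c_3)$ is the unique minimizer of $\sum_i\|z-c_i\|^p$. Since $\|Qz-c_i\|\le\|z-c_i\|$, we get $z=Qz\in\cC$. By Lemma \ref{means}, $\cC$ is median. In (ii), the cone property and the uniqueness come from Theorem \ref{general}.

\medskip
\textbf{The sufficiency:} Let $\cC$ be closed, convex and median, and let $x\in X$. We construct $z\in\cC$ such that, for all $c\in\cC$,
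\begin{equation}\label{vi}
\lng J(c-z),x-z\rng\le0.
\end{equation}
Note that \eqref{vi} gives $\|c-z\|^p\le\lng J(c-z),c-x\rng$, and hence $\|c-z\|\le\|c-x\|$.

Let $\Phi=\{c_1,\dots,c_m\}\subseteq\cC$. By Lemma \ref{means}, $z(\lambda)=M_\lambda(c_1,\dots,c_m)$ belongs to $\cC$. It is continuous in $\lambda$ by dominated convergence, and $\sum_i\lambda_iJ(c_i-z(\lambda))=0$. Thus the continuous functions $g_i(\lambda)=\lng J(c_i-z(\lambda)),x-z(\lambda)\rng$ satisfy $\sum_i\lambda_ig_i=0$. By Brouwer's theorem, the mapping
\[\lambda\mapsto\Bigl(\frac{\lambda_i+g_i^+(\lambda)}{1+\sum_jg_j^+(\lambda)}\Bigr)_{i}\]
of the simplex has a fixed point. There $g_i^+=\lambda_i\sum_jg_j^+$. Multiplying by $g_i$ and adding, we get $\sum_i(g_i^+)^2=0$. So some $z_\Phi\in\cC$ satisfies \eqref{vi} for all $c\in\Phi$.

Let $\Phi$ run through the finite subsets of $\cC$ containing a fixed point of $\cC$, directed by inclusion. All limits below are taken along an ultrafilter containing the tails of this net. The net $(z_\Phi)$ is bounded. Its weak limit is a point of $\cC$ which is at least as close as $x$ to every point of $\cC$. Since $x$ was arbitrary, every point of $X$ can be replaced in this way by a point of $\cC$. Consequently the continuous, convex and coercive function
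\[y\mapsto\lim\|z_\Phi-y\|^p\]
attains its minimum over $X$ at some $z\in\cC$. Comparing its values at $z$ and $z+s(x-z)$, $s>0$, and using convexity, we obtain
\[\lim\lng J(z_\Phi-z-s(x-z)),x-z\rng\le0.\]
By the uniform continuity of $J$ this holds for $s=0$ as well. When $z\in\Phi$, the inequality defining $z_\Phi$ gives $\|z_\Phi-z\|^p\le\lng J(z_\Phi-z),x-z\rng$. Hence $z_\Phi\to z$ in norm, and $z$ satisfies \eqref{vi} for all $c\in\cC$.

If $z,z'$ are solutions for $x,x'$, adding the two inequalities with $c=z'$ and $c=z$ gives $\|z-z'\|^p\le\lng J(z-z'),x-x'\rng$. Thus $Qx=z$ is well defined and nonexpansive, and it fixes the points of $\cC$. If $\cC$ is a cone, we may replace $c$ by $c+Qx$ in \eqref{vi} and get $\lng Jc,x-Qx\rng\le0$ for all $c\in\cC$. This says that $Q(x-Qx)=0$. Hence $I-Q$ is a retraction.
\end{proof}

\begin{remark}\label{polarmed}
For a nonexpansive pair, the cones $\cP$ and $\cR$ are median. Since $J$ commutes with medians, Proposition \ref{pair} shows that $\cP^\circ$ and $\cR^\circ$ are median too. The cone $\{s\le t\le u\}\subseteq\ell_p^3$ is median, but its polar contains $0$, $(1,-1,0)$ and $(1,0,-1)$ and not their median $e_1$. So, in contrast with Corollary \ref{hilbert}, the polar of a nonexpansive retraction of $L^p$ need not be nonexpansive.
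\end{remark}

\subsection{The classification of the nonexpansive pairs}

We can now state the main result.

\begin{theorem}\label{main}
Let $X=L^p(\mu)$, where $1<p<\infty$ and $p\ne2$. Two mappings $P,R:X\to X$ are nonexpansive mutually polar retractions if and only if there are $\sigma$-finite measures $\mu_1,\dots,\mu_{10}$, possibly zero, and a surjective linear isometry
\[U:X\to\Bigl(\bigoplus_{j=1}^{10}L^p(\mu_j;\ell_p^{k_j})\Bigr)_p\]
such that, for all $x\in X$ and all $j$,
\[(UPx)_j=\Pi_{\cK_j}\circ(Ux)_j,\qquad (URx)_j=\Pi_{\cK_j^\circ}\circ(Ux)_j.\]
\end{theorem}

In the four lemmas preceding the proof, $(P,R)$ is a nonexpansive pair in $X$. The first is dual to Lemma \ref{bp}.

\begin{lemma}\label{split}
Let $\Omega_1,\dots,\Omega_n$, $n\ge2$, be a partition of $\Omega$. Every $c\in\cP$ can be written as $c=\sum_{|e|=2}c_e$, where $c_e\in\cP$ vanishes outside $\Omega_e$ and lies pointwise between $0$ and $c$. The same holds for $\cR$.
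\end{lemma}

\begin{proof}
Conjugating the pair by multiplication with a function of modulus one, we may assume that $c\ge0$. Put $\cC=\cP\cap X_+$ and $\cC_e=\cC\cap X_{\Omega_e}$, where $X_+$ is the positive cone. By reflexivity,
\[\cC^\circ=\overline{\cP^\circ-X_+^*},\qquad \cC_e^\circ=\overline{\cC^\circ+\{f\in X^*:f1_{\Omega_e}=0\}}.\]
The cone $\cC^\circ$ is median, by Remark \ref{polarmed} and the monotonicity and continuity of the median. Hence Lemma \ref{bp} gives $\bigcap_e\cC_e^\circ\subseteq\cC^\circ$. By the bipolar theorem, $\sum_e\cC_e$ is dense in $\cC$. This sum is also closed: the summands of a convergent sequence of sums are nonnegative, hence bounded, and have weakly convergent subsequences. Thus $c\in\sum_e\cC_e$.
\end{proof}

\begin{definition}
A \emph{link} $(A,B,V,\sigma)$ consists of two disjoint sets $A,B$ of positive measure, a transfer $V:X_A\to X_B$ and a measurable \emph{sign} $\sigma:A\cup B\to\{-1,1\}$, such that
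\[\sigma(f+Vf)\in\cP\quad\text{and}\quad\sigma(f-Vf)\in\cR\qquad\text{whenever }0\le f\in X_A.\]
Its \emph{ends} are the \emph{source} $A$ and the \emph{target} $B$.
\end{definition}

If $V$ induces $\tau$ and $E\subseteq A$ has positive measure, then the link restricts to a link with ends $E$ and $\tau E$. Links arise wherever the two parts of a vector overlap.

\begin{lemma}\label{link}
Let $c=Px$, $d=Rx$, $A=\{cd>0\}$ and $B=\{cd<0\}$. Unless both sets are null, there is a link $(A,B,V,\sgn c)$ with
\[V(|c|1_A)=|c|1_B,\qquad V(|d|1_A)=|d|1_B.\]
\end{lemma}

\begin{proof}
We have $\lng Jc,d\rng=\lng Jd,c\rng=0$, so if one of $A,B$ is null, then both are. Assume that neither is, and put $S=A\cup B$. Let $\mathcal G$ be the family of sets $G\subseteq S$ such that
\[c1_G,\ c1_{S\setminus G}\in\cP,\qquad d1_G,\ d1_{S\setminus G}\in\cR.\]

\emph{Step 1: every $E\subseteq A$ equals $G\cap A$ for some $G\in\mathcal G$.} Apply Lemma \ref{split} to $c$ and to $d$, with
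\[\Omega_1=E,\quad\Omega_2=A\setminus E,\quad\Omega_3=B,\quad\Omega_4=\Omega\setminus S.\]
The numbers $\lng Jd,c_e\rng$ are nonpositive and have sum zero, so they vanish. By Proposition \ref{pair}, $\lng Jc_e,d\rng=0$. Splitting $d$ in the same way, we get
\begin{equation}\label{orth}
\lng Jc_e,d_{e'}\rng=0\qquad\text{for all }e,e'.
\end{equation}
If $e\ne e'$, the integrand in \eqref{orth} vanishes outside a single $\Omega_i$. Where it is nonzero it has the sign of $cd$, which is constant on $\Omega_i$. Hence $c_ed_{e'}=0$.

At almost every point of $S$ some $c_e$ and some $d_{e'}$ are nonzero. It follows that $e=e'$ and that all the other summands vanish there. So the sets $S_e=\{c_ed_e\ne0\}$ partition $S$, and on $S$ we have $c_e=c1_{S_e}$ and $d_e=d1_{S_e}$. By \eqref{orth} with $e=e'$, the set $S_e$ is null unless it meets both $A$ and $B$. This leaves $e=\{1,3\}$ and $e=\{2,3\}$, and for these $\Omega_e\subseteq S$. Thus $G=S_{\{1,3\}}$ has the required properties.

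Exchanging $A$ and $B$, we see also that every subset of $B$ equals $G\cap B$ for some $G\in\mathcal G$.

\emph{Step 2: construction of $\tau$.} Let $G,G'\in\mathcal G$. The integrals of $d\,Jc$ over the four sets
\[G\cap G',\quad G\setminus G',\quad G'\setminus G,\quad S\setminus(G\cup G')\]
have the form $\lng Ju,v\rng$ with $u\in\cP$ and $v\in\cR$. They are nonpositive and have sum zero, so they vanish. The same is true for $c\,Jd$. In particular, $(G\setminus G')\cap A$ is null if and only if $(G\setminus G')\cap B$ is null. Together with Step 1, this shows that
\[\tau(G\cap A)=G\cap B\qquad(G\in\mathcal G)\]
defines an order isomorphism, hence a Boolean isomorphism, between the measure algebras of $A$ and $B$. Taking $G'=G$, we see that $\tau$ preserves the measures $|c|^{p-1}|d|\,\mu$ and $|c||d|^{p-1}\mu$.

\emph{Step 3: the transfer.} Let $V$ be a transfer inducing $\tau$, and put $f=V^{-1}(|c|1_B)$ and $g=V^{-1}(|d|1_B)$. For $E\subseteq A$,
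\[\int_Ef^{p-1}g\,d\mu=\lng JV(1_Ef),Vg\rng=\int_{\tau E}|c|^{p-1}|d|\,d\mu=\int_E|c|^{p-1}|d|\,d\mu.\]
Hence $f^{p-1}g=|c|^{p-1}|d|$ on $A$, and similarly $fg^{p-1}=|c||d|^{p-1}$. Since $(p-1)^2\ne1$, these equations give $f=|c|$ and $g=|d|$ on $A$.

Put $\sigma=\sgn c$. For $E\subseteq A$ we now have
\[\sigma(I+V)(|c|1_E)=c1_{E\cup\tau E}\in\cP,\qquad \sigma(I-V)(|d|1_E)=d1_{E\cup\tau E}\in\cR.\]
The nonnegative combinations of the functions $|c|1_E$ are dense in the positive cone of $X_A$, and so are those of the functions $|d|1_E$. Therefore $(A,B,V,\sigma)$ is a link.
\end{proof}

Call $E\subseteq\Omega$ \emph{invariant} if no link has one end in $E$ and the other in $\Omega\setminus E$. Since links can be restricted, this means that $\tau(A\cap E)=B\cap E$ for every link. The invariant sets therefore form a $\sigma$-algebra.

\begin{lemma}\label{local}
If $E$ is invariant, then $P(1_Ex)=1_EPx$ for all $x\in X$.
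\end{lemma}

\begin{proof}
By Lemma \ref{link}, for every $x$ the integral of $Px\cdot JRx$ over an invariant set is zero. If $x\in X_E$, this integrand equals $-|Rx|^p$ on $\Omega\setminus E$. Hence $R$ and $P$ map $X_E$ into itself.

Let $c\in\cP$ and $v=R(1_Ec)$. Since $v\in X_E$,
\[\|v\|^p=\lng Jv,1_Ec\rng=\lng Jv,c\rng\le0.\]
Thus $1_E\cP\subseteq\cP$, and symmetrically $1_E\cR\subseteq\cR$. Now apply Proposition \ref{pair} to $1_EPx$ and $1_ERx$.
\end{proof}

Two links are \emph{adjacent} if an end of the first equals an end of the second and the two remaining ends are disjoint. The next lemma is the source of the bound three.

\begin{lemma}\label{adjacent}
The common end of two adjacent links is the source of both, and their signs are opposite on it.
\end{lemma}

\begin{proof}
Let $Z$ be the common end. The two transfers identify the functions on the union of the three ends with $L^p(Z;\ell_p^3)$, preserving norms and medians. The signs become four functions on $Z$. We can cover $Z$ by countably many sets $Z_0$ of finite positive measure on which these functions are constant. Fix such a set, and write $\xi$ for the function $1_{Z_0}\xi$, $\xi\in\R^3$. The links give
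\[h+g,\ h'+g'\in\cP,\qquad h-g,\ h'-g'\in\cR,\]
where $h,h'$ are signed coordinate vectors representing the sources, and $g,g'$ are signed coordinate vectors representing the targets. Since $J$ fixes $\{-1,0,1\}^3$, we have $\xi\cdot\eta\le0$ whenever $\xi\in\cP$ and $\eta\in\cR$ belong to this set. In particular,
\begin{equation}\label{two}
(h+g)\cdot(h'-g')\le0,\qquad(h'+g')\cdot(h-g)\le0.
\end{equation}

Suppose that $Z$ is one source and one target, say $g=\pm h'$. The products in \eqref{two} are then $g\cdot h'$ and $-g\cdot h'$, and one of them is positive.

Suppose that $Z$ is both targets. Then \eqref{two} gives $g'=g$. Since the two cones are median,
\begin{align*}
h+h'+g&=\med(h+g,\ h'+g,\ h+h'+2g)\in\cP,\\
h+h'-g&=\med(h-g,\ h'-g,\ h+h'-2g)\in\cR.
\end{align*}
These vectors have dot product $1$, which is again impossible.

So $Z$ is both sources, and \eqref{two} gives $h'=-h$.
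\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{The necessity:} Call an invariant set $E$ of positive measure \emph{good} if the restriction of the pair to $X_E$ has a representation as in the theorem. By Lemma \ref{local}, a countable disjoint union of good sets is good. A maximal disjoint family of good sets is countable, and the complement of its union is invariant. It therefore suffices to find a good subset of an arbitrary invariant set $W$ of positive measure. Note that a link with one end in $W$ has both ends in $W$.

\medskip
\emph{Case 1: $W$ contains two adjacent links.} By Lemma \ref{adjacent} they have the form $(A,B,V,\sigma)$ and $(A,B',V',\sigma')$, with $\sigma'=-\sigma$ on $A$. Put $E=A\cup B\cup B'$.

If $E$ were not invariant, restriction would give a third link with one end $Z$ inside $A$, $B$ or $B'$, and the other end outside $E$. If $Z$ lies in $B$ or $B'$, this link is adjacent to a restriction of one of our links along its target. If $Z\subseteq A$, it is adjacent to restrictions of both, and its sign cannot be opposite to both $\sigma$ and $-\sigma$. Each possibility contradicts Lemma \ref{adjacent}. So $E$ is invariant.

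Identify $L^p(A;\ell_p^3)$ with $X_E$ by
\[(f_1,f_2,f_3)\mapsto\sigma(f_1+Vf_2)+\sigma'V'f_3.\]
This isometry preserves medians. For $0\le f\in L^p(A)$, the cone $\cP$ contains $f(e_1+e_2)$ and $f(-e_1+e_3)$, hence their sum $f(e_2+e_3)$. Taking the median of $0$, this sum and either summand, we get $fe_2,fe_3\in\cP$. By \eqref{gen}, $\cP$ contains every function in $L^p(A;\ell_p^3)$ with values in $\cK_{10}$. The same argument, with $e_2,e_3$ replaced by $-e_2,-e_3$, shows that $\cR$ contains every function with values in $\cK_{10}^\circ$.

For $x\in X_E$, put $c=\Pi_{\cK_{10}}\circ x$ and $d=\Pi_{\cK_{10}^\circ}\circ x$. Then $x=c+d$, $c\in\cP$ and $d\in\cR$. Moreover $\lng Jc,d\rng=0$, by Proposition \ref{models} and Theorem \ref{general}(iii) applied in $\ell_p^3$. Proposition \ref{pair} gives $Px=c$. Thus $E$ is good.

\medskip
\emph{Case 2: $W$ contains no two adjacent links.} If $W$ contains no link, all its subsets are invariant. We then take $A\subseteq W$ of finite positive measure and put $k=1$.

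Otherwise, take a link $(A,B,V,\sigma)$ in $W$ with $\mu(A)<\infty$. Put $k=2$, and identify $L^p(A;\ell_p^2)$ with $X_{A\cup B}$ by $(f_1,f_2)\mapsto f_1+Vf_2$. For every $E\subseteq A$ the set $E\cup\tau E$ is invariant, because a link leaving it would have a restriction adjacent to a restriction of the chosen link.

In both situations, Lemma \ref{local} shows that $P$ acts on $L^p(A;\ell_p^k)$ and commutes with multiplication by $1_E$, for all $E\subseteq A$. For $\xi\in\mathbb Q^k$, let $P_\omega\xi$ be the value at $\omega$ of the image of the constant function $\xi$. Testing nonexpansiveness on $1_E\xi$ and $1_E\eta$ shows that, for almost every $\omega$, both $P_\omega$ and $I-P_\omega$ are nonexpansive on $\mathbb Q^k$. Extend them to $\ell_p^k$ by continuity. The formula
\[(Px)(\omega)=P_\omega(x(\omega))\]
holds for simple functions with values in $\mathbb Q^k$, hence for all $x$. Applying it to $x=P\xi$ and $x=R\xi$, $\xi\in\mathbb Q^k$, we see that $(P_\omega,I-P_\omega)$ is a nonexpansive pair in $\ell_p^k$ for almost every $\omega$.

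We claim that the closed convex cone $\cC_\omega=P_\omega(\R^k)$ is generated by a subset of $\{-1,0,1\}^k$. This is clear for $k=1$. Let $k=2$, and let $u$ be a boundary point of $\cC_\omega$ with $u_1u_2\ne0$. By Proposition \ref{pair}, a nonzero supporting functional at $u$ has the form $Jv$, where $\lng Jv,u\rng=\lng Ju,v\rng=0$. Then $v_1v_2\ne0$ and
\[|u_1/u_2|=|v_2/v_1|^{p-1}=|u_1/u_2|^{(p-1)^2}.\]
Hence $|u_1|=|u_2|$. So the boundary of $\cC_\omega$ lies on the axes and the diagonals, which proves the claim.

Up to a signed permutation, $\cC_\omega$ is therefore an elementary cone or a product of two one-dimensional ones. By Proposition \ref{models} and the uniqueness in Theorem \ref{general}(iii), $P_\omega=\Pi_{\cC_\omega}$. Finally, $\cC_\omega$ is determined by the vectors of $\{-1,0,1\}^k$ which $P_\omega$ fixes, so it is constant on some $E\subseteq A$ of positive measure. The set $E$ for $k=1$, or $E\cup\tau E$ for $k=2$, is good.

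\medskip
\textbf{The sufficiency:} By Proposition \ref{models}, the required identities and inequalities hold in every fibre. Integrating the $p$th powers of the inequalities completes the proof.
\end{proof}

The first part of the next corollary extends the theorem of \cite{BS,BL} to nonlinear mappings, and the second recovers it for the spaces considered here. The third is a converse of the lattice decomposition.

\begin{corollary}
Let $(P,R)$ be a nonexpansive pair in $X=L^p(\mu)$, where $1<p<\infty$ and $p\ne2$.
\begin{enumerate}[(i)]
\item $P-R$ is nonexpansive, and $\|Px-Rx\|=\|x\|$ for all $x$.
\item If $\cP$ is a linear subspace, then $P-R$ is a linear isometric involution.
\item If $\cR=-\cP$, then $X$ is a Riesz space with positive cone $\cP$, and for this order $Px=x^+$ and $Rx=-x^-$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{main} and Proposition \ref{models}. In (ii), only the subspaces $\cK_1,\cK_3,\cK_5$ can occur with $\mu_j\ne0$. In (iii), only cones with $\cK_j^\circ=-\cK_j$ can occur, and these are $\cK_2$ and $\cK_8$. Each is generated by an orthogonal basis. It therefore induces a lattice order whose positive part mapping is the Euclidean projection, and the assertion follows pointwise.
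\end{proof}

\section{Final remarks}

In a Hilbert space every closed convex cone is the range of a nonexpansive polarizable retraction, and the polar retraction is automatically nonexpansive. In $L^p$ with $p\ne2$ the two requirements separate. One nonexpansive summand allows exactly the closed convex median cones. Two allow only the cones assembled from $\cK_1,\dots,\cK_{10}$. In the second case the decomposition is again Moreau's, fibre by fibre, although no inner product appears in the hypotheses.

The list does not depend on $p$. The proof of Proposition \ref{models} also works for $p=1$, but our proof of necessity uses strict convexity and smoothness, and we do not know whether the list is complete in $L^1$. It would also be interesting to know whether the Schatten classes have indecomposable nonlinear nonexpansive pairs of arbitrarily large dimension.

\section{Declaration on the use of AI}

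This paper, including its results and proofs, was written by an AI system.

\end{document}
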